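# Which Worlds Are Large? Disagreement and Trade among Open-Minded Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merging theorems promise agreement when the data come from a process that the agents' beliefs accommodate. This paper considers an arbitrary sequence of outputs from a finite set. The agents may be nonBayesian. Their weights can be computed from below, and they are open-minded: up to a subexponential factor, they give each history the weight that Occam's razor prescribes. We characterize the sequences on which all such agents agree in the long-run average. These are the sequences on which every agent's log loss matches Kolmogorov complexity up to a sublinear term. Where agreement fails, the data carry information about the halting problem. With constant absolute risk aversion and aggregate risk tolerance $\tau$, every $\tau\ln2$ of speculative surplus yields a digit of Chaitin's number $\Omega$, given a logarithmic hint and up to a sublinear error. This rate is sharp. Finally, on every sequence, the long-run frequency of periods in which some two members of a finite group differ by more than $z$ is at most $1-z$. This bound is attained.

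## 1 Introduction

### 1.1 Motivation

Gilboa, Samuelson and Schmeidler [8], hereafter GSS, ask what distinguishes the worlds in which disagreement survives unlimited common data. They construct learning rules that produce agreement when the data are computable or exchangeable. Outside these cases, agents who use those rules may trade forever.

This leaves open whether such trade is due to the world or to the rule. Would it survive among agents who give due weight to every theory that can be programmed? If so, in which worlds, and how far apart could beliefs remain? We answer these questions with no assumption on how the data are generated.

### 1.2 Open Minds

We retain three ingredients from GSS. Beliefs are totally monotone capacities, theories are judged by a likelihood that discounts vague predictions, and simplicity is measured by Kolmogorov complexity.

We change the learning rule. A GSS agent selects one theory, whereas ours weighs many, and her weights can be approximated from below by an algorithm. She is *open-minded* if her total weight on a history $h$ is, up to a subexponential factor, $2^{-K(h)}$, where $K$ denotes complexity. Such agents may differ in their languages, their priors and their treatment of vagueness. They include every Bayesian with a universal prior.

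### 1.3 Disagreement in Large Worlds

Sections 2 and 3 present the model. Section 4.1 characterizes the states at which all open-minded agents agree in the long-run average. The criterion compares an agent's likelihood with the complexity of the data. Disagreement persists exactly when some agent predicts the data *better* than any program can compress them, by a linear margin infinitely often. For agents with universal priors, it suffices to examine a single Solomonoff forecaster.

Section 4.2 shows what such data must contain. If agents with constant absolute risk aversion accumulate a speculative surplus of order $n$ in $n$ periods, then the history and a hint of $\log_2n+O(1)$ bits yield order $n$ leading digits of $\Omega$. The first $k$ digits of $\Omega$ decide the halting of every program of length at most $k$. Agreement therefore obtains almost surely under any process, stationary or not, whose description does not drastically compress $\Omega$. Section 4.3 shows that the exchange rate between surplus and digits is sharp, as is the leading term in the length of the hint.

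Section 5 bounds disagreement in the remaining worlds. In every state, the probability mass on which a finite group of open-minded agents all concur is, in long-run distribution, at least uniform on $[0,1]$. On average they share at least half of their forecast.

### 1.4 Literature

Blackwell and Dubins [3], Lehrer and Smorodinsky [12] and Solomonoff [14] obtain merging with probability one under a measure suitably related to the agents' beliefs. Huttegger, Walsh and Zaffora Blando [9] give pointwise results for computable measures on random sequences.

Dawid [5] and Vovk [17] show that forecasters who pass appropriate tests must agree. We borrow Vovk's use of the normalized geometric mean. His theorem does not force our agents together, because the betting strategy that exploits their disagreement need not be computable from below.

The closest precedent is Hutter and Muchnik [10], who exhibit a universal prior that fails to converge, in a positive fraction of periods, on a random sequence. Our examples adapt their construction. Lattimore, Hutter and Gavane [11] show that a universal prior can leave substantial mass unassigned infinitely often. They and Bauwens and Kuznetsov [1] also study the prediction of computable patterns within arbitrary sequences. These papers do not characterize the sequences on which different agents agree, or bound their disagreement on all sequences.

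Links between anomalous data and the halting problem appear in Bienvenu, Hölzl, Miller and Nies [2] and in algorithmic statistics (Vereshchagin and Shen [16]). The use of $\Omega$ as a clock comes from the latter literature.

## 2 The Agents

### 2.1 Preliminaries

In each period $t=0,1,\ldots$, everyone observes an output $y_t$ from a finite set $Y$, with $|Y|\ge2$. A state is a sequence $\omega\in Y^\infty$. We write $h_t$ for the first $t$ outputs of the state or finite history under discussion.

A function is *enumerable* if it is the limit of a computable nondecreasing sequence of rational-valued functions. A *semimeasure* is a function $N$ from finite histories to $[0,1]$ with $\sum_yN(hy)\le N(h)$. An enumerable semimeasure is *universal* if it is at least a positive multiple of each enumerable semimeasure.

Let $K$ denote prefix complexity in bits, and $K^O$ complexity relative to an oracle $O$. Let $\Omega$ be the halting probability of a universal prefix machine, and $\Omega_{[k]}$ its first $k$ binary digits. We use the following standard facts [6, 13].

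**(F1)** $K(x)\le K(z)+K(x|z)+O(1)$, and $K(m)\le2\log_2(m+2)+O(1)$ for integers $m\ge0$. If $Q(\cdot|z)$ is a subprobability, enumerable uniformly in $z$, then $K(x|z)\le-\log_2Q(x|z)+O(1)$. The function $2^{-K(\cdot|z)}$ is such a subprobability. These statements hold relative to any oracle.

**(F2)** For strings of length $O(n)$, $K(x)+K(z|x)=K(z)+K(x|z)+O(\log n)$.

**(F3)** $\Omega$ is irrational, is the limit of a computable increasing sequence of rationals $\Omega_s\ge0$, and satisfies $K(\Omega_{[k]})\ge k-O(1)$.

### 2.2 Weights and Beliefs

After history $h$, an agent gives weight $W(h,B)\ge0$ to the assertion that the next output lies in the nonempty set $B\subseteq Y$. If $y\in B$ occurs, the assertion retains a rational fraction $\theta(y,B)$ of its weight. As in GSS, $\theta(y,\{y\})=1$ and $0<\theta(y,B)<1/|B|$ when $|B|\ge2$. The surviving weight is
$$M(\emptyset)=1,\qquad M(hy)=\sum_{B\ni y}\theta(y,B)W(h,B),$$
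and we require
$$\sum_BW(h,B)\le M(h).\tag{1}$$
The inequality is strict when some theories that fit the past deliver no prediction.

We also require that $W$ be the limit of a computable nondecreasing sequence of rational weight systems $W_s$, each satisfying (1) with its own $M_s$. We call $s$ the *stage* of the agent's deliberation. An *agent* is a pair $(\theta,W)$ with these properties.

Let $V(h)=\sum_{|B|\ge2}W(h,B)$, and let $\kappa>0$ be the minimum of $1-\sum_{y\in B}\theta(y,B)$ over $|B|\ge2$. At every stage and in the limit,
$$\sum_yM(hy)\le M(h)-\kappa V(h),\qquad M(hy)\le W(h,\{y\})+V(h).\tag{2}$$
In particular, $M$ is an enumerable semimeasure.

**Definition 1.** An agent is *open-minded* if $M(h)\ge2^{-K(h)-r(|h|)}$ for all $h$, for some nonnegative $r(n)=o(n)$. She is *universal* if $M$ is universal.

Universal agents are open-minded with constant $r$, because summing $2^{-K(v)}$ over the extensions $v$ of $h$ defines an enumerable semimeasure. By (F1), every open-minded agent satisfies $-\log_2M(h_n)=K(h_n)+o(n)$.

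The agent's *belief* about the next output is the totally monotone capacity
$$\phi_h(B)=\frac{\sum_{B'\subseteq B}W(h,B')}{\sum_{B'}W(h,B')}.$$

### 2.3 Special Cases

**Weighing theories.** Let a theory be a program that, given a history, either returns the rational Möbius masses of a totally monotone capacity or fails to halt. Fix a universal prefix-free language. Weight a theory of length $l$ by $2^{-l}$ times its GSS likelihood, and let $W(h,B)$ be the weighted sum of the masses assigned to $B$. This agent is open-minded, since a theory of length $K(h)+O(1)$ predicts $h$ with certainty.

**Bayesians.** Every enumerable semimeasure $N$ is an increasing limit of uniformly computable rational semimeasures. It therefore defines an agent, with $W(h,\{y\})=N(hy)$ and no weight on larger sets. We call her the *Bayesian $N$*, and reset $N(\emptyset)=1$. Her forecast is $N(hy)/\sum_{y'}N(hy')$.

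**Solomonoff agents.** A *Solomonoff agent* is a Bayesian $\mathbf M=\sum_jw_jN_j$, where $(N_j)$ effectively lists all enumerable semimeasures and the weights are positive, enumerable and sum to at most one. She is universal.

## 3 Disagreement and Trade

Consider open-minded agents $i=1,\ldots,I$. We may take $r$ and $\kappa$ to be common. Define their *disagreement* and *common ground* by
$$d(h)=\max_{i,j,B}|\phi^i_h(B)-\phi^j_h(B)|,\qquad c(h)=\sum_y\min_i\phi^i_h(\{y\}).$$
The agents *merge* at $\omega$ if $\frac1n\sum_{t<n}d(h_t)\to0$. Equivalently, $d(h_t)\to0$ *in density*, meaning along a set of dates of density one.

For statements about trade, agent $i$ has a riskless endowment and utility $-\exp(-z/\tau_i)$, with rational $\tau_i>0$. She evaluates bets by Choquet expected utility. Put $\tau=\sum_i\tau_i$. The *surplus* $G(h)\ge0$ is the supremum of the sum of the agents' certainty equivalents, over bets $z_i:Y\to\mathbb R$ with $\sum_iz_i=0$.

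Both disagreement and surplus are controlled by the geometric mean
$$\Phi(h)=\prod_iM^i(h)^{\tau_i/\tau}.$$
By Hölder's inequality, $\Phi$ is an enumerable semimeasure. The Bayesian $\Phi$ is open-minded, and is universal if all the agents are. For any positive semimeasure $N$, define the *gaps*
$$\Lambda^N_k(h)=-\ln\frac{\sum_{v\in Y^k}N(hv)}{N(h)}\ge0,\qquad\Lambda^N=\Lambda^N_1.$$
Appendix A.1 proves:

**Lemma 1.**

*[1.1] $d(h)\le1-c(h)$.*

*[1.2] For each $\varepsilon>0$ there is $\gamma>0$ such that $\Lambda^\Phi(h)<\gamma$ implies $c(h)>1-\varepsilon$.*

*[1.3] $G(h)\le\tau\Lambda^\Phi(h)$. If the agents are Bayesians with forecasts $p_i$, then $G(h)=-\tau\ln\sum_y\prod_ip_i(y)^{\tau_i/\tau}$.*

The last formula is familiar from the theory of syndicates (Wilson [18]).

## 4 Small and Large Worlds

### 4.1 A Characterization

The GSS likelihood score [8, equation (6)] of an agent's own beliefs is
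$$\pi_n=\frac1n\sum_{t<n}\log_2\frac{M(h_{t+1})}{\sum_BW(h_t,B)}.$$
Define her *excess score* as $e_n=\pi_n+K(h_n)/n$. It is positive when her cumulative log loss is smaller than the length of the shortest program for the data. For an open-minded agent, telescoping gives
$$e_n=\frac1n\sum_{t<n}\log_2\frac{M(h_t)}{\sum_BW(h_t,B)}+o(1).\tag{3}$$
Each summand lies between $0$ and $\Lambda^M(h_t)/\ln2$, and equals the upper bound for a Bayesian.

**Proposition 1.** *Let $\mathcal C$ be either the class of open-minded agents or the class of universal agents. For every state $\omega$, the following are equivalent.*

*(a) Every two agents in $\mathcal C$ merge at $\omega$.*

*(b) Every finite group from $\mathcal C$, with the preferences of Section 3, satisfies $\frac1n\sum_{t<n}G(h_t)\to0$.*

*(c) Every agent in $\mathcal C$ has $e_n\to0$.*

*For the universal class, and any one fixed Solomonoff agent, these are also equivalent to:*

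*(d) That agent has $e_n\to0$.*

**Remark 1 (Two Meanings of a Large World).** GSS associate large worlds both with an individual's inability to assign all her weight to precise predictions and with disagreement between individuals. By (3), the excess score measures the weight on theories that explain the past but are silent about the next period. Proposition 1 says that such weight persists for some agent exactly when disagreement persists for some pair. ∎

The proof rests on the fact that the gap over $L$ periods averages only $O(\log L)$. A persistent one-period gap therefore cannot compound, and we show that it would compound if everyone agreed. Appendix A.2 proves the required bound.

**Lemma 2.** *For each open-minded agent there is a constant $C$ such that, for every history of length $n$ and all dates $0=t_0<\cdots<t_J=n$,*
$$\sum_{j<J}\Lambda^M_{t_{j+1}-t_j}(h_{t_j})\le CJ\ln(2n/J)+r(n).$$

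**Proof of Proposition 1.** Suppose (c) holds. Given a finite group, apply (c) and (3) to the Bayesian $\Phi$. The average of $\Lambda^\Phi(h_t)$ tends to zero, so Lemma 1 gives (a) and (b).

Each of (a) and (b) implies that all Bayesians in $\mathcal C$ merge. For (b), use Lemma 1.3 with two equal risk tolerances. We deduce (c) from this.

Fix an agent in $\mathcal C$ with surviving weight $M$. For $k\ge1$, put
$$N_k(h)=\sum_{v\in Y^k}M(hv),\qquad\rho_k(h)=N_k(h)/M(h)\in(0,1].$$
Each $N_k$ is an enumerable semimeasure, so the Bayesians $M$ and $(M+N_k)/2$ belong to $\mathcal C$. Their forecasts $p$ and $p^k$ satisfy
$$p^k(y|h)=p(y|h)\,\frac{1+\rho_k(hy)}{1+\rho_{k+1}(h)/\rho_1(h)}.$$
The denominator is at most 2. Merging therefore implies
$$p(y_t|h_t)\,\bigl|\rho_1(h_t)\rho_k(h_{t+1})-\rho_{k+1}(h_t)\bigr|\to0\quad\text{in density}.$$
Since $\sum_{t<n}-\ln p(y_t|h_t)\le-\ln M(h_n)=O(n)$, the dates with $p(y_t|h_t)<\delta$ have upper density $O(1/\ln(1/\delta))$. We may thus drop the first factor. Induction then gives, for every fixed $L$,
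$$\rho_L(h_t)-\prod_{j<L}\rho_1(h_{t+j})\to0\quad\text{in density}.\tag{4}$$

Apply the function $x\mapsto\min\{L,-\ln x\}$, which is uniformly continuous on $[0,1]$, to both terms of (4). Because
$$\sum_{j<L}\min\{1,\Lambda^M(h_{t+j})\}\le\min\Bigl\{L,\sum_{j<L}\Lambda^M(h_{t+j})\Bigr\},$$
we obtain
$$L\limsup_n\frac1n\sum_{t<n}\min\{1,\Lambda^M(h_t)\}\le\limsup_n\frac1n\sum_{t\le n-L}\Lambda^M_L(h_t)\le C\ln(2L).$$
The last inequality sums Lemma 2 over the $L$ grids consisting of $0$, $n$ and one residue class modulo $L$. Letting $L\to\infty$ shows that the average of $\min\{1,\Lambda^M(h_t)\}$ tends to zero.

In particular, $D_n=\{t<n:\Lambda^M(h_t)>1\}$ has size $o(n)$. Lemma 2, with the grid $\{0,n\}\cup D_n\cup(D_n+1)$, gives $\sum_{t\in D_n}\Lambda^M(h_t)=o(n)$. Hence $\sum_{t<n}\Lambda^M(h_t)=o(n)$, and (c) follows from (3).

Finally, let $\mathcal C$ be the universal class. Clearly (c) implies (d). For the converse, note that a mixture inherits the unassigned mass of its components (cf. [19]). Given two universal agents, their geometric mean $\Phi$ has some weight $w>0$ in $\mathbf M$, and $\Phi\ge w'\mathbf M$ for some $w'>0$. For nonempty $h$,
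$$\mathbf M(h)-\sum_y\mathbf M(hy)\ge w\Bigl(\Phi(h)-\sum_y\Phi(hy)\Bigr),$$
and so
$$1-e^{-\Lambda^{\mathbf M}(h)}\ge ww'\bigl(1-e^{-\Lambda^\Phi(h)}\bigr).$$
Under (d), the left side tends to zero in density. Lemma 1 then gives (a). ∎

### 4.2 What Trade Reveals

We next ask what a history must contain if these conditions are to fail.

**Proposition 2.** *Fix finitely many open-minded agents, with the preferences of Section 3. There are an algorithm and a constant $C$ with the following property. For every history $x$ of length $n\ge2$ and every integer $b\ge1$, there is a positive multiple $a\le Cn^2+b$ of $b$ such that the algorithm halts on $(x,a)$. Its output shares its first $k$ binary digits with $\Omega$, where*
$$\frac1\tau\sum_{t<n}G(h_t)\le\sum_{t<n}\Lambda^\Phi(h_t)\le(\ln2)\bigl(k+b+r(n)+C\log_2n\bigr).\tag{5}$$

We call $a$ the *hint*. With $b=1$, it takes $2\log_2n+O(1)$ bits. With $b=\lceil\varepsilon n\rceil$ for a fixed rational $\varepsilon>0$, it takes $\log_2n+O(1)$ bits.

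**Remark 2 (Intuition).** The hint tells an observer when the agents have nearly finished deliberating about $x$. From that stage onward, pooling their forecasts saves about $\sum_t\Lambda^\Phi(h_t)/\ln2$ bits in describing $x$. Open-mindedness allows essentially no net saving, so every such stage must be correspondingly hard to describe. This happens only after the leading digits of $\Omega$ have settled. ∎

**Proof.** The first inequality is Lemma 1.3. For the second, let $\Phi_s$ be the geometric mean at stage $s$. On input $(x,a)$, the algorithm finds the first stage $\sigma$ at which
$$\prod_{t=1}^n\Phi_\sigma(h_t)>2^{-a},$$
and outputs $\Omega_\sigma$. The comparison is decidable because the exponents $\tau_i/\tau$ are rational.

Let $a$ be the least multiple of $b$ exceeding $-\sum_{t=1}^n\log_2\Phi(h_t)$. This sum is $O(n^2)$ by open-mindedness. The algorithm then halts, and
$$\prod_{t=1}^n\Phi_s(h_t)\ge2^{-b}\prod_{t=1}^n\Phi(h_t)\qquad\text{for all }s\ge\sigma.\tag{6}$$

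Let $k$ be the number of leading digits that $\Omega_\sigma$ shares with $\Omega$. Let $s$ be the first stage at which $\Omega_s$ shares $k+1$. Then $s>\sigma$, and $s$ is computable from $\Omega_{[k+1]}$. For a history $x'\in Y^n$ with prefixes $h'_t$, put
$$Q(x')=\prod_{t<n}\frac{\Phi_s(h'_{t+1})}{\sum_y\Phi_s(h'_ty)},$$
with $0/0=0$. This subprobability is computable from $(s,n)$. By (6) and $\Phi_s\le\Phi$,
$$Q(x)\ge2^{-b}\Phi(x)\exp\sum_{t<n}\Lambda^\Phi(h_t).$$
By (F1), $K(x)\le k-\log_2Q(x)+O(\log(k+n))$. Since $-\log_2\Phi(x)\le K(x)+r(n)$, we conclude that
$$\frac1{\ln2}\sum_{t<n}\Lambda^\Phi(h_t)\le k+b+r(n)+O(\log(k+n)).$$
The left side is at most $-\log_2\Phi(x)=O(n)$. If $k$ exceeds this bound, (5) is immediate. Otherwise $\log(k+n)=O(\log n)$, which gives (5). ∎

Say that a state *reveals $\Omega$* if, for some rational $\gamma>0$ and integer $C$,
$$K(\Omega_{[\lceil\gamma n\rceil]}\mid h_n)\le C\log_2n\qquad\text{for infinitely many }n.$$

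**Corollary 1.** *At every state that does not reveal $\Omega$, all open-minded agents merge and every finite group's average surplus tends to zero. A state drawn from a probability measure $P$ almost surely does not reveal $\Omega$ in each of the following cases.*

*(i) $P$ is computable from an oracle $O$ with $K^O(\Omega_{[k]})/\log k\to\infty$.*

*(ii) $K(h_n)\le-\log_2P(h_n)+o(n)$ almost surely.*

*(iii) $P$ is stationary.*

The proof is in Appendix A.3. Case (ii) covers processes that switch between ever longer spells of fair coin tosses and deterministic alternation, whatever the switching dates. GSS use such switching to generate persistent trade [8, Remark 4].

Case (i) requires no statistical regularity. For example, every nonempty effectively closed set contains a state relative to which $\Omega$ is random [7], and (i) applies to the point mass on that state. Thus no consistent, effectively falsifiable hypothesis about the data implies persistent disagreement.

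### 4.3 Can the Bounds Be Improved?

Appendix A.6 proves:

**Proposition 3.**

*[3.1] For every $\varepsilon>0$ there are two open-minded Bayesians with equal risk tolerances, a state with three outputs, and $\rho\in(0,1)$ such that*
$$\liminf_n\frac1n\sum_{t<n}G(h_t)\ge(1-\varepsilon)\tau\rho\ln2,$$
*while $K(\Omega_{[k]}|h_n)\ge k-\rho n-o(n)$ uniformly in $k\le n$.*

*[3.2] For every rational $\beta\in(0,1)$ there are two open-minded Bayesians and a binary state at which $d(h_t)\ge1/6-o(1)$ on a set of dates of density $1/2$. The state does not compute $\Omega$. For every rational $\gamma>0$, as $n$ runs through the powers of two,*
$$K(\Omega_{[\lceil\gamma n\rceil]}|h_n)\ge(\beta-o(1))\log_2n.$$

In the first example, no algorithm with a sublinear hint recovers more than $\rho n+o(n)$ digits. Hence $\ln2$ in (5) cannot be lowered. The second example shows that a hint of about $\log_2n$ bits can be necessary.

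## 5 Common Ground

### 5.1 A Bound for Every State

Following GSS, we measure disagreement by its frequency. Let
$$Z(z)=\limsup_n\frac1n\#\{t<n:d(h_t)>z\}.$$
This is at least as large as their measure, since it allows the disputed event and the disputing pair to vary with the date.

**Proposition 4.** *Fix finitely many open-minded agents. For every computable function $u$ from histories to rationals in $[0,1]$,*
$$\limsup_{n\to\infty}\ \max_{x\in Y^n}\ \frac1n\sum_{t<n}\Bigl(\mathbf 1\{c(h_t)<u(h_t)\}-u(h_t)\Bigr)\le0.\tag{7}$$
*Consequently, at every state,*
$$Z(z)\le1-z\quad\text{for all }z\in(0,1),\qquad\limsup_n\frac1n\sum_{t<n}d(h_t)\le\frac12.$$

The bound is independent of the number of agents and the number of outputs. By setting $u=0$ at other histories, one can apply it to any computably selected set of trading dates of positive lower density.

**Remark 3 (Intuition).** Collect the histories that exhibit excessive disagreement at some stage, and order them by that stage. Draw one at random. Given its first $t$ outputs, its relative rank is uniform. By the stage at which it appears, every agent must already have given weight to all the histories preceding it, so this rank should be a lower bound on common ground.

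The difficulty is that agents measure weight on different scales, which vary with the date and the stage. The geometric mean does not resolve this, since it controls an affinity that can be much larger than $c$. We show that all the agents' scales can be specified using so little information that short-run forecasts are barely affected. ∎

The following lemma, proved in Appendix A.4, makes this precise. Write $c_s$ for the common ground computed from the stage-$s$ weights.

**Lemma 3.** *For every $\delta>0$ there is $\eta>0$ such that the following holds for $n\ge1/\eta$. Let $x$ be uniformly distributed on a nonempty set $T\subseteq Y^n$. Let $S:T\to\mathbb N$ satisfy*
$$M^i_{S(x)}(x)\ge e^{-\eta n}/|T|\qquad\text{for all }i\text{ and }x\in T.$$
*Then, for every function $u$ from histories to $[0,1]$,*
$$\mathbb E\sum_{t<n}\bigl(\mathbf 1\{c_{S(x)}(h_t)<u(h_t)\}-u(h_t)\bigr)\le\delta n.$$

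**Proof of Proposition 4.** Fix a rational $\delta>0$ and the corresponding $\eta$. Let $T_{n,k}$ consist of those $x\in Y^n$ for which some stage $s$ satisfies
$$\min_iM^i_s(x)>2^{-k},\qquad\sum_{t<n}\bigl(\mathbf 1\{c_s(h_t)<u(h_t)\}-u(h_t)\bigr)>\delta n.$$
For $n\ge1/\eta$ we must have $|T_{n,k}|<2^ke^{-\eta n}$. Otherwise, choosing a witnessing stage for each member would contradict Lemma 3. The sets $T_{n,k}$ can be enumerated uniformly, so their members satisfy
$$K(x)\le k-\eta n/\ln2+O(\log(n+k)).\tag{8}$$

Suppose the average in (7) exceeds $\delta$ at $x$. Take $k=\lceil K(x)+r(n)\rceil+1=O(n)$. Strict inequalities that hold in the limit hold at all late stages, so $x\in T_{n,k}$. Then (8) gives $\eta n/\ln2\le r(n)+O(\log n)$, which fails for large $n$. This proves (7).

By Lemma 1.1, $d(h)>z$ implies $c(h)<1-z$. Letting a constant rational $u$ decrease to $1-z$ gives $Z(z)\le1-z$. Integrating over $z$ and applying the reverse Fatou lemma bounds the average. ∎

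The common ground can even be chosen independently of the group.

**Corollary 2.** *There is a family of subprobabilities $m(\cdot|h)$ on $Y$, not necessarily computable, with two properties. Every open-minded agent satisfies $\phi_h(\{y\})\ge m(y|h)$ for all $y$ and all sufficiently long $h$. At every state and for every $u\in[0,1]$, the dates with $\sum_ym(y|h_t)<u$ have upper density at most $u$.*

**Proof.** List the countably many open-minded agents. Choose $n_1<n_2<\cdots$ so that, for the first $I$ agents, the maximum in (7) is at most $1/I$ whenever $n\ge n_I$ and $u\in\{1/I,\ldots,1\}$. Let $I(t)$ be the largest $I$ with $n_I\le t$, or 1 if there is none. Put $m(y|h)=\min_{i\le I(|h|)}\phi^i_h(\{y\})$.

The first property is immediate. Before date $n\ge n_1$, the mass of $m$ is at least the common ground of the first $I(n)$ agents. It is therefore below $u$ with frequency at most $u+2/I(n)$. ∎

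### 5.2 The Bound Is Attained

Appendix A.5 proves:

**Proposition 5.**

*[5.1] With two outputs, there are two open-minded Bayesians and a state at which $Z(z)=1-z$ for every $z\in(0,1)$.*

*[5.2] For every $\varepsilon>0$ there are a finite set $Y$, two universal Bayesians and a state at which $\liminf_n\frac1n\sum_{t<n}d(h_t)\ge\frac12-\varepsilon$.*

## 6 Discussion

Among open-minded agents, differences in language, prior weights and tolerance for vagueness cannot by themselves sustain disagreement. The data must also reveal $\Omega$. Even then, the agents share at least half of their forecast on average.

These conclusions concern one-period beliefs in the long-run average. They concern idealized agents, whose beliefs are computable only in the limit, and they do not apply to rules that select a single theory. Revealing $\Omega$ is necessary for persistent disagreement, and we do not claim that it is sufficient. The exact criterion is Proposition 1.

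If economic data do not reveal $\Omega$, an explanation of persistent disagreement about common data must therefore depart from this model of the agent. Selection among theories, as in GSS, is one such departure. Limited time for deliberation is another.

## A Appendices

### A.1 Proof of Lemma 1

[1.1] Put $m(y)=\min_i\phi^i_h(\{y\})$. Every $\phi^i_h(B)$ lies between $\sum_{y\in B}m(y)$ and $1-\sum_{y\notin B}m(y)$. This interval has length $1-c(h)$.

[1.2] The vectors $w^i=W^i(h,\cdot)/M^i(h)$ range within a compact set of subprobabilities, on which $e^{-\Lambda^\Phi(h)}$ is a continuous function. By the inequality of arithmetic and geometric means, this function equals one only when the vectors $(M^i(hy)/M^i(h))_y$ are the same probability vector. By (2), there is then no weight on nonsingletons, so $\sum_y\min_iw^i(\{y\})=1$. This last sum is continuous and never exceeds $c(h)$. Compactness gives the claim.

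[1.3] Let $p_i$ divide each Möbius mass of $\phi^i_h$ equally among the members of its set. Then $p_i(y)\ge M^i(hy)/M^i(h)$, and Choquet expected utility is at most expected utility under $p_i$. Put $\bar p=\prod_ip_i^{\tau_i/\tau}$. If $\sum_iz_i=0$, Hölder's inequality gives
$$\prod_i\Bigl(\sum_yp_i(y)e^{-z_i(y)/\tau_i}\Bigr)^{\tau_i/\tau}\ge\sum_y\bar p(y)\ge e^{-\Lambda^\Phi(h)}.$$
Applying $-\tau\ln$ gives the bound. For Bayesians, $z_i=\tau_i\ln(p_i/\bar p)$ attains equality in the first inequality. ∎

### A.2 Proof of Lemma 2

Let $x$ be the history, and let $v$ range over blocks of length $t_{j+1}-t_j$. Define integers $b_j$ by
$$2^{-b_j-1}<\sum_vM(h_{t_j}v)\le2^{-b_j}.$$
They are nonnegative, nondecreasing and $O(n)$. Coding successive differences and using concavity of the logarithm, we can describe all the $t_j$ and $b_j$ in $O(J\ln(2n/J))$ bits.

For $h$ of length $t_j$, put
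$$Q_j(v|h)=2^{b_j}\sup\Bigl\{M_s(hv):\ \sum_{v'}M_s(hv')\le2^{-b_j}\Bigr\},$$
where the supremum is over stages and is zero if none qualifies. The qualifying stages form an initial segment, so $Q_j(\cdot|h)$ is an enumerable subprobability. The product of these kernels is a subprobability $Q$ on $Y^n$, enumerable from the description above.

Along $x$ every stage qualifies. Hence
$$Q(x)\ge2^{-J}M(x)\exp\sum_{j<J}\Lambda^M_{t_{j+1}-t_j}(h_{t_j}).$$
Now combine $K(x)\le-\log_2Q(x)+O(J\ln(2n/J))$ with open-mindedness. ∎

### A.3 Proof of Corollary 1

If merging fails or average surplus does not vanish, Lemma 1 gives $\limsup\frac1n\sum_{t<n}\Lambda^\Phi(h_t)>0$. Proposition 2 with $b=1$ shows that the state reveals $\Omega$. For the remaining claims, it suffices to fix $\gamma$ and $C$. Put $k=\lceil\gamma n\rceil$.

(i) The function
$$z\mapsto\sum_{n\ge1}\frac1{n(n+1)}\sum_{h\in Y^n}P(h)2^{-K(z|h)}$$
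is a subprobability enumerable relative to $O$. By (F1),
$$P\{K(\Omega_{[k]}|h_n)\le C\log_2n\}=O\bigl(n^{C+2}2^{-K^O(\Omega_{[k]})}\bigr).$$
This is summable in $n$, so the Borel–Cantelli lemma applies.

(ii) The event $2^{-K(h_n|\Omega_{[k]})}>n^2P(h_n)$ has probability at most $n^{-2}$. Almost surely, then, (F2) and (F3) give
$$K(h_n)\ge k-\log_2P(h_n)-K(\Omega_{[k]}|h_n)-O(\log n)$$
for all large $n$. The hypothesis implies $K(\Omega_{[k]}|h_n)\ge k-o(n)$.

(iii) For stationary ergodic $P$, both $K(h_n)/n$ and $-\log_2P(h_n)/n$ converge almost surely to the entropy rate, by Brudno's theorem [4] and the Shannon–McMillan–Breiman theorem. So (ii) applies. Ergodic decomposition gives the general case. ∎

### A.4 Proof of Lemma 3

Let $P$ be the uniform distribution on $T$, and let $H$ denote entropy in nats. Define
$$\ell^i_t=\ln\frac{M^i_{S(x)}(h_t)}{P(h_t)}\qquad(0\le t\le n).$$
Then $\ell^i_0=0$ and $\ell^i_n\ge-\eta n$. Extend $\ell^i_t$ to all integers by keeping it constant before $0$ and after $n$. Put
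$$\bar\ell^i_{t,L}=\max_{t\le t'\le t+L}\ell^i_{t'}.$$
We suppress $i$ when considering one agent. For an integer-valued random variable $\xi$, comparison with the distribution proportional to $e^{-|z|/8}$ gives
$$H(\xi)\le\mathbb E|\xi|/8+3.\tag{9}$$

**Step 1: Fluctuations are bounded on average.** Fix dates $0=t_0<\cdots<t_J=n$. Put
$$R_j=\max_{t_j\le t\le t_{j+1}}\ell_t-\ell_{t_j},\qquad R=\mathbb E\sum_{j<J}R_j.$$
We claim that
$$R\le19J+\eta n.\tag{10}$$

The positive part of $\ell_{t_{j+1}}-\ell_{t_j}$ is at most $R_j$, and these increments sum to $\ell_n$. Therefore
$$\sum_j|\ell_{t_{j+1}}-\ell_{t_j}|\le2\sum_jR_j+\eta n.\tag{11}$$
Let $a_j=\lceil\ell_{t_j}\rceil$ and $a=(a_j)$. Applying (9) to successive differences gives
$$H(a)\le(2R+\eta n+J)/8+3J.\tag{12}$$

Condition on $a$ and on $h_{t_j}=h$. Let $s$ be the largest value of $S$ on this event. Then $M_s(h)\le e^{a_j}P(h)$, while $\ell_{t_j}>a_j-1$ throughout the event. So $R_j\le1+X$ there, where
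$$X=\max_{t_j\le t\le t_{j+1}}\ln\frac{M_s(h_t)/M_s(h)}{P(h_t|h)}.$$
Under $P(\cdot|h)$, with $s$ held fixed, the ratio is a nonnegative supermartingale starting at one. The maximal inequality gives $P(X\ge z|h)\le e^{-z}$, and hence $\mathbb E[e^{X/2}|h]\le2$.

The variational inequality for relative entropy now gives
$$\mathbb E[X|h,a]\le2\,\mathrm{KL}_j+2\ln2,$$
where $\mathrm{KL}_j$ is the relative entropy of the law of $h_{t_{j+1}}$ given $(h,a)$ with respect to its law given $h$. By the chain rule, $\sum_j\mathbb E\,\mathrm{KL}_j\le H(a)$. Thus $R\le3J+2H(a)$. Substituting (12) and rearranging proves (10).

**Step 2: A time scale at which maxima recur.** This step is a pigeonhole argument over scales, in the spirit of Tao's entropy decrement argument [15]. Fix $\varepsilon\in(0,1)$, to be chosen at the end, and set
$$D=\lceil26I/\varepsilon^5\rceil,\quad k^*=\lceil58I/\varepsilon^2\rceil,\quad L_k=(3D)^k,\quad\eta=\varepsilon^2/L_{k^*}.$$
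Let
$$F(L)=\sum_i\mathbb E\sum_{t\in\mathbb Z}(\bar\ell^i_{t,L}-\ell^i_t).$$
This function is nonnegative and nondecreasing.

Suppose $1\le L\le1/\eta$. For each agent, the terms from one residue class modulo $L$ sum to $\sum_jR_j$ for the grid consisting of $0$, $n$ and that class. This grid has $J\le3n/L$. So (10) gives $F(L)\le58In$.

Some $k<k^*$ therefore satisfies $F(L_{k+1})-F(L_k)\le\varepsilon^2n$. Fix $L=L_k$ and $L'=DL$, so that $L_{k+1}=3L'$. Put
$$\Delta^i_t=\bar\ell^i_{t-L',3L'}-\bar\ell^i_{t+1,L}\ge0.$$
Since $\sum_{t\in\mathbb Z}(\ell^i_{t-L'}-\ell^i_{t+1})=-(L'+1)\ell^i_n\le\varepsilon^2n$, we have
$$\sum_i\mathbb E\sum_t\Delta^i_t\le F(3L')-F(L)+I\varepsilon^2n\le2I\varepsilon^2n.$$
The expected number of dates at which some $\Delta^i_t$ exceeds $\varepsilon$ is thus at most $2I\varepsilon n$.

**Step 3: The maxima carry little information.** Now use the grid $t_j=\min\{jL',n\}$, for which $J\le2n/L'$. Let $b^i_j$ be the maximum of $\ell^i_t$ on $[t_j,t_{j+1}]$. Let $A^i_j=\varepsilon\lceil b^i_j/\varepsilon\rceil$, and let $A$ collect these numbers for all $i$ and $j$.

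For each agent, $b_j=\ell_{t_j}+R_j$. By (10) and (11),
$$\mathbb E\Bigl[|b_0|+\sum_{j<J-1}|b_{j+1}-b_j|\Bigr]\le4R+\eta n\le157n/L'.$$
Applying (9) to $A^i_0/\varepsilon$ and to the successive differences of $A^i_j/\varepsilon$ gives
$$H(A)\le26In/(\varepsilon L').$$

Call a date $0\le t<n$ *unstable* if
$$P(h_{t'}|h_t,A)>e^\varepsilon P(h_{t'}|h_t)$$
for some $t<t'\le\min\{t+L+1,n\}$. Compare the laws of this stretch of outputs given $(h_t,A)$ and given $h_t$. By the chain rule, their expected relative entropies sum over $t$ to at most $(L+1)H(A)\le2\varepsilon^4n$. By the inequalities of Pinsker and Jensen, their expected total variation distance averages at most $\varepsilon^2$.

Split the unstable continuations according to the first offending $t'$. If they have probability $p$ under the first law, they have probability at most $e^{-\varepsilon}p$ under the second. The total variation distance is therefore at least $p(1-e^{-\varepsilon})\ge p\varepsilon/2$. So the expected number of unstable dates is at most $2\varepsilon n$.

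Call $t$ *good* if it is not unstable and every $\Delta^i_t\le\varepsilon$. The expected fraction of dates that are not good is at most $4I\varepsilon$.

If $t\in[t_j,t_{j+1})$ is good, then $\bar\ell^i_{t+1,L}\ge b^i_j-\varepsilon$ for each $i$. Each agent therefore has a date $t'\in(t,n]$ at which
$$\ell^i_{t'}\ge A^i_j-2\varepsilon,\qquad P(h_{t'}|h_t,A)\le e^\varepsilon P(h_{t'}|h_t).\tag{13}$$

**Step 4: Earlier histories supply common ground.** Fix $t\in[t_j,t_{j+1})$, and an event $E$ of positive probability that specifies $h_t=h$ and the value of $A$. Put $g^i=e^{A^i_j}P(h)$. Let $s^*$ be the largest value of $S$ on $E$. Then $M^i_{s^*}(h)\le g^i$.

For every stage $s$, output $y$ and agent $i$, we claim that
$$P(t\text{ is good},\ S\le s,\ y_t=y\mid E)\le e^{3\varepsilon}M^i_s(hy)/g^i.\tag{14}$$
Indeed, by (13) and monotonicity in the stage, each history counted on the left has a prefix $v$, equal to or extending $hy$, with
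$$P(v|E)\le e^\varepsilon P(v)/P(h)\le e^{3\varepsilon}M^i_s(v)/g^i.$$
Sum over the minimal such prefixes. None extends another, so their $M^i_s$-weights sum to at most $M^i_s(hy)$. This proves (14).

Let $q=P(t\text{ is good}\mid E)$. Summing (14) over $y$ at $s=s^*$ and using (2) gives
$$V^i_{s^*}(h)/g^i\le(1-e^{-3\varepsilon}q)/\kappa\le(3\varepsilon+1-q)/\kappa.\tag{15}$$

Now let $s$ be the largest value of $S$ on $E$ for which $c_s(h)<u(h)$. If there is none, (16) below is trivial. Let $\phi^i_{s,h}$ denote the stage-$s$ belief. By (1), (2) and (15),
$$M^i_s(hy)/g^i\le\phi^i_{s,h}(\{y\})+(3\varepsilon+1-q)/\kappa.$$
Insert this in (14), minimize over $i$, and sum over $y$. We obtain
$$P(c_S(h)<u(h)\mid E)\le1-q+e^{3\varepsilon}\Bigl(u(h)+\frac{|Y|(3\varepsilon+1-q)}\kappa\Bigr).\tag{16}$$

Average (16) over $E$ and $t$. The average of $1-q$ is at most $4I\varepsilon$. The expectation in the lemma is therefore at most $C\varepsilon n$, where $C$ depends only on $I$, $|Y|$ and $\kappa$. Choose $\varepsilon$ with $C\varepsilon\le\delta$. ∎

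### A.5 Proof of Proposition 5

We begin with a version of the construction of Hutter and Muchnik [10]. Order the outputs. Let $\lambda$ be a product measure with computable, rational, full-support marginals $\lambda_t$, and let $N$ be a universal semimeasure.

If $N(h)\le\lambda(h)$, the same inequality holds at some $hy$. There is therefore a lexicographically least state $\alpha$ all of whose prefixes satisfy it. Call $h$ *reached* if it is lexicographically no greater than the prefix of $\alpha$ of the same length.

**Lemma 4.** *The reached histories can be enumerated. For each $y$,*
$$\#\{t<n:\alpha_t=y\}=\sum_{t<n}\lambda_t(y)+o(n).$$

**Proof.** A history is reached exactly when every smaller history of the same length has a prefix $v$ with $N(v)>\lambda(v)$. When true, this is verified at a finite stage.

For the second claim, fix a sign and put $\xi_t(y')=\pm(\mathbf 1\{y'=y\}-\lambda_t(y))$. For rational $\gamma\in(0,1/2]$, the product measure with marginals $\lambda_t(1+\gamma\xi_t)$ is computable, and so is at most a constant times $N$. Hence $\sum_{t<n}\ln(1+\gamma\xi_t(\alpha_t))$ is bounded above. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get $\sum_{t<n}\xi_t(\alpha_t)\le\gamma n+O(1)$. Both $\gamma$ and the sign are arbitrary. ∎

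Take $N=\mathbf M$. Let $\nu(h)=\lambda(h)$ if $h$ is reached, and $\nu(h)=0$ otherwise. This is an enumerable semimeasure. Along $\alpha$, its normalized forecast is $\lambda_t(\cdot\mid y\le\alpha_t)$.

[5.1] Let $\widetilde{\mathbf M}(h)=\mathbf M(h)/(1+|h|)^3$. The Bayesians $(\lambda+\widetilde{\mathbf M})/2$ and $(\nu+\widetilde{\mathbf M})/2$ are open-minded. Put $\lambda_0(0)=1/2$ and $\lambda_t(0)=p_j$ for $j!\le t<(j+1)!$, where $(p_j)$ computably lists each rational in $(0,1)$ infinitely often.

Fix a rational $p\in(0,1-z)$, and consider the spells with $p_j=p$. Along $\alpha$, the contribution of $\widetilde{\mathbf M}$ to the forecasts in these spells vanishes. When $\alpha_t=0$, the agents assign probabilities $p+o(1)$ and $1-o(1)$ to output 0. By Lemma 4, such dates have frequency $p+o(1)$ at the ends of these spells. So $Z(z)\ge p$. Let $p$ increase to $1-z$ and apply Proposition 4.

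[5.2] Let $\lambda$ be uniform on $m$ outputs. The Bayesians $(1-\delta)\lambda+\delta\mathbf M$ and $(1-\delta)\nu+\delta\mathbf M$ are universal for rational $\delta\in(0,1/2)$. Along $\alpha$, their forecasts are within $O(\delta m)$ of $\lambda_t$ and $\lambda_t(\cdot\mid y\le\alpha_t)$. By Lemma 4, the lower limit of their average disagreement is at least $(m-1)/(2m)-O(\delta m)$. Take $m$ large and then $\delta$ small. ∎

### A.6 Proof of Proposition 3

[3.1] Let $Y=\{0,1,2\}$. Let $\lambda$ be iid with probabilities $(p,\frac{1-p}2,\frac{1-p}2)$, for a small rational $p>0$. Write $\bar h$ for $h$ with every 2 replaced by 1. Summing $\lambda$ and $\mathbf M$ over histories with the same image gives a product measure $\bar\lambda$ and a universal semimeasure $\overline{\mathbf M}$ on binary strings. Construct $\alpha$ from this pair as in Appendix A.5, and call $h$ reached if $\bar h$ is.

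For $i=1,2$, let $\nu^i(\emptyset)=1$. Let $\nu^i(hy)=\lambda(hy)$ if $h$ is reached and either $hy$ is reached or $y=i$. Otherwise let $\nu^i(hy)=0$. These are enumerable semimeasures. Our agents are the open-minded Bayesians $(\nu^i+\widetilde{\mathbf M})/2$.

Generate a state from $\alpha$ by replacing each 1 with 1 or 2, according to independent fair coins. The expectation of $\mathbf M(h_t)/\lambda(h_t)$ is $\overline{\mathbf M}(\bar h_t)/\bar\lambda(\bar h_t)\le1$. Almost surely, therefore, $\mathbf M(h_t)\le t^2\lambda(h_t)$ for all large $t$, and the contribution of $\widetilde{\mathbf M}$ to the forecasts vanishes.

When $\alpha_t=0$, the forecasts are asymptotically proportional to $(p,\frac{1-p}2,0)$ and $(p,0,\frac{1-p}2)$. Lemmas 1.3 and 4 give
$$\liminf_n\frac1n\sum_{t<n}G(h_t)\ge\tau p\ln\frac{1+p}{2p}.$$
Let $\rho=-p\log_2p-(1-p)\log_2(1-p)$. The ratio of the right side to $\tau\rho\ln2$ tends to one as $p\to0$.

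It remains to bound what the state reveals. The string $\bar h_n$ does not depend on the coins, and $K(\bar h_n)\le\rho n+o(n)$ by Lemma 4 and (F1). The function $z\mapsto\mathbb E\,2^{-K(z|h_n)}$ is a subprobability enumerable from $\bar h_n$. Hence
$$\mathbb E\,2^{-K(\Omega_{[k]}|h_n)}=O\bigl(2^{-K(\Omega_{[k]}|\bar h_n)}\bigr)\le2^{-k+\rho n+o(n)}.$$
Apply Markov's inequality with factor $n^3$, take a union over $k\le n$, and use the Borel–Cantelli lemma. Almost every state so generated has both required properties.

[3.2] Let $D=\{\lceil2^{j/\beta}\rceil:j\ge1\}$. This set has $\beta\log_2m+O(1)$ members below $m$. Let $\omega$ consist of the digits of $\Omega$ in positions outside $D$, and let $\xi$ consist of those in $D$.

By van Lambalgen's theorem [6], when a Martin-Löf random sequence is computably split into two infinite parts, each is random relative to the other. The Levin–Schnorr characterizations of randomness then give
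$$\mathbf M(h_t)=O(2^{-t})\ \text{ along }\omega,\qquad K^\omega(\xi_1\cdots\xi_j)\ge j-O(1).$$
In particular, $\omega$ does not compute $\Omega$. A power of two $n$ has a description of length $O(\log\log n)$, and $\Omega_{[\lceil\gamma n\rceil]}$ contains $\beta\log_2n+O(1)$ digits of $\xi$. This gives the stated bound on conditional complexity.

We now construct the agents. Let $f(t)$ count the members of $D$ preceding the $t$-th position outside $D$, with $f(0)=0$. Then $2^{f(t)}=O(t^\beta)$. For $h$ of length $t$ and $0\le j<2^{f(t)}$, form the string $h*j$ by placing the $f(t)$ binary digits of $j$, most significant first, in the positions of $D$, and placing $h$ in the other positions. Put $a_t=2^{-2^{f(t)+1}}$ and
$$\nu(h)=2^{-t}a_t\sum_{j<2^{f(t)}}2^j\,\mathbf 1\{h*j\le\Omega_{[t+f(t)]}\},$$
where the order is lexicographic. This function is enumerable by (F3).

It is also a semimeasure. This is immediate when $f(t+1)=f(t)$. Otherwise,
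$$\nu(h0)+\nu(h1)\le2^{-t}a_{t+1}2^{2^{f(t+1)}}\le2^{-t}a_t,$$
and $\nu(h)\ge2^{-t}a_t$ whenever the left side is positive.

Along $\omega$, let $j^*$ be the number formed by the first $f(t+1)$ digits of $\xi$. In $\nu(h_ty)$, all terms with $j<j^*$ are present and all terms with $j>j^*$ are absent. The term $j^*$ is present exactly when $y\le y_t$. When $y_t=0$, therefore,
$$\frac{\nu(h_t1)}{\nu(h_t0)}=\frac{2^{j^*}-1}{2^{j^*+1}-1}<\frac12,\qquad\nu(h_t0)\ge2^{-t-1}a_{t+1}.$$

Average each of $\nu$ and the fair-coin measure with the semimeasure $a_{|h|}\mathbf M(h)/(1+|h|)$. The resulting Bayesians are open-minded, with $r(n)=O(n^\beta)$, and the added term has a vanishing effect on their forecasts along $\omega$. When $y_t=0$, they assign to output 1 probabilities at most $1/3+o(1)$ and equal to $1/2+o(1)$, respectively. These dates have density $1/2$ because $\omega$ is random. ∎
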